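\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\usepackage[margin=1.15in]{geometry}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\Sym{\mathbb{S}}
\def\X{\mathcal{X}}
\def\F{\mathcal{F}}
\def\E{\mathcal{E}}
\def\sE{\mathscr{E}}
\def\cN{\mathcal{N}}
\def\cT{\mathcal{T}}
\def\bz{{\bf z}}
\def\tr{\mathrm{tr}}

\begin{document}

\title{How Many Landmarks Does a Learnt Similarity Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A classifier built from a similarity function compares each new example with stored examples, called landmarks. Guo and Ying showed that a symmetric bilinear similarity learnt with a matrix-norm penalty yields an accurate classifier of this kind. We ask how many landmarks that classifier needs. If $B$ is the inverse margin appearing in their bounds, the theory of good similarity functions gives $O(B^2)$ for every norm. We show that the worst-case answer depends strongly on the norm: it is at most $2$ for the Frobenius and trace norms, $(4/\pi^2+o(1))\ln^2B$ for the mixed $(2,1)$-norm, and $\Theta(B)$ for the $L^1$-norm. In the last two cases there are samples on which the full classifier is perfect, while every classifier below the threshold is little better than a coin toss. The logarithmic upper bound holds for a wide class of norms and in every dimension. It comes from a Lyapunov equation satisfied by the learnt matrix, and the constant $4/\pi^2$ comes from rational approximation. For the $(2,1)$-norm and $m$ examples, it yields a classifier with $(\pi^{-2}+o(1))\ln^2m$ landmarks that satisfies the guarantee of Guo and Ying without its dependence on the dimension.
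\end{abstract}

\section{Introduction}

A similarity function can be turned into a classifier by comparing a new example with some training examples and taking a weighted vote. The examples that receive a nonzero weight are called \emph{landmarks}. Like the number of support vectors of a kernel machine, their number measures the size of the classifier: it says how many comparisons account for a prediction.

Work on such classifiers follows two lines. In the first, the similarity is given in advance. Balcan, Blum and Srebro \cite{BBS} showed that if a similarity bounded by one separates the classes on average with margin $1/B$, then $O(B^2)$ landmarks suffice for any fixed accuracy. In the second, the similarity is learnt so as to have this property. Bellet, Habrard and Sebban \cite{BHS} did this for bilinear similarities with a Frobenius penalty. Guo and Ying \cite{GY} treated symmetric matrices with an arbitrary norm as the penalty, their main examples being the sparsity-inducing $L^1$-norm and $(2,1)$-norm.

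The guarantees in \cite{BHS,GY} concern accuracy, and the only bound on the number of landmarks is the one inherited from \cite{BBS}. That bound does not see the regularizer, and it can be very far from the truth: on six of the seven data sets in \cite{BHS}, the classifier used one landmark. It is therefore natural to ask how the matrix norm chosen in the first stage determines the sparsity of the classifier in the second.

In this paper we answer this question for all four norms of \cite{GY}. The Frobenius and trace norms need at most two landmarks, for an elementary reason. The $L^1$-norm needs $\Theta(B)$, so the penalty designed to give the sparsest matrices gives, in the worst case, the least sparse classifiers. Our main result concerns the $(2,1)$-norm, for which the answer is
\[
\Big(\frac{4}{\pi^2}+o(1)\Big)\ln^2B .
\]
Here the learnt matrix can have arbitrarily large rank, and other matrices of the same norm can need polynomially many landmarks. However, optimality and symmetry together force the learnt matrix to solve a Lyapunov equation whose right-hand side has rank at most two. This makes it close to a matrix of very low rank, whatever the data and the dimension.

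Section \ref{sec:main} states the results and Section \ref{sec:related} compares them with earlier work. Section \ref{sec:rank} proves the low-rank approximation, and Section \ref{sec:sparse} constructs sparse classifiers. Section \ref{sec:lower} proves the lower bounds and determines the landmark numbers. Section \ref{sec:conclusion} concludes, and the Appendix lists the standard facts we use.

\section{Formulation and Main Results}\label{sec:main}

We first recall the method of \cite{GY}. Write $\N_m=\{1,\dots,m\}$, let $|\cdot|$ be the Euclidean norm, and let $\Sym^d$ be the space of symmetric $d\times d$ matrices. Let $\X\subset\R^d$ be bounded and let $\bz=\{(x_i,y_i):i\in\N_m\}$ be a sample in $\X\times\{-1,1\}$. For $A\in\Sym^d$ put $K_A(x,x')=x^TAx'$. Given $r,\lambda>0$ and a norm $\|\cdot\|$ on $\R^{d\times d}$, the first stage computes
\begin{equation}\label{eq:stage1}
A_\bz\in\arg\min_{A\in\Sym^d}\big[\E_\bz(A)+\lambda\|A\|\big],\qquad
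\E_\bz(A)=\frac1m\sum_{i\in\N_m}\Big(1-\frac1{mr}\sum_{j\in\N_m}y_iy_jK_A(x_i,x_j)\Big)_+ .
\end{equation}
The second stage computes a minimizer $f_\bz$ of $\sE_\bz(f)=\frac1m\sum_i(1-y_if(x_i))_+$ over
\[
\F_{\bz,r}=\Big\{\sum_{j\in\N_m}\alpha_jK_{A_\bz}(x_j,\cdot):\ \sum_{j\in\N_m}|\alpha_j|\le 1/r\Big\}.
\]
Let $\F^N_{\bz,r}$ be the subset obtained by allowing at most $N$ nonzero coefficients. When $\bz$ is drawn i.i.d.\ from a distribution $\rho$, we write $\sE(f)=\int(1-yf(x))_+\,d\rho$.

Comparison with $A=0$ and with $\alpha_j=y_j/(mr)$ gives, as in \cite{GY},
\begin{equation}\label{eq:basic}
\|A_\bz\|\le1/\lambda,\qquad \sE_\bz(f_\bz)\le\E_\bz(A_\bz).
\end{equation}
The bounds of \cite{GY} are expressed through
\[
X_*=\sup\{x^TAx':\ x,x'\in\X,\ A\in\R^{d\times d},\ \|A\|\le1\}.
\]
This equals $\sup_\X|x|^2$ for the Frobenius and trace norms. It equals $\sup_\X\|x\|_\infty^2$ for the $L^1$-norm $\sum_{k,\ell}|A_{k\ell}|$, and $\sup_\X|x|\cdot\sup_\X\|x\|_\infty$ for the $(2,1)$-norm $\sum_k(\sum_\ell A_{k\ell}^2)^{1/2}$. Throughout, $B$ is a positive number with
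\begin{equation}\label{eq:B}
\frac{X_*}{\lambda r}\le B .
\end{equation}
Thus $|K_{A_\bz}|\le Br$ on $\X\times\X$, and $1/B$ is the normalized margin that the parameters guarantee.

\begin{definition}
Fix a matrix norm in every dimension. Its \emph{landmark number} $\cN(B,\epsilon)$ is the least $N$ with the following property. For all $d,\X,\bz,\lambda,r$ satisfying \eqref{eq:B} and every minimizer $A_\bz$, some $f\in\F^N_{\bz,r}$ has $\sE_\bz(f)\le\sE_\bz(f_\bz)+\epsilon$.
\end{definition}

\begin{theorem}\label{thm:main}
Fix $0<\epsilon<1/2$ and let $B\to\infty$.
\begin{enumerate}[(a)]
\item For the Frobenius norm and the trace norm, $\cN(B,\epsilon)\le2$.
\item For the $(2,1)$-norm, $\cN(B,\epsilon)=(4/\pi^2+o(1))\ln^2B$.
\item For the $L^1$-norm, $\cN(B,\epsilon)=\Theta(B)$.
\end{enumerate}
\end{theorem}

The upper bound in (b) holds for a whole class of norms, familiar from multi-task learning and structured sparsity \cite{AEP,MMP}.

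\begin{definition}
A norm on $\R^{d\times d}$ is \emph{variational} if there is a compact set $\cT$ of positive semi-definite matrices such that, for every $A$,
\[
\|A\|=\min\{\|M\|_F:\ A=T^{1/2}M,\ T\in\cT\}.
\]
\end{definition}

The choice $\cT=\{I\}$ gives the Frobenius norm. The positive semi-definite matrices of trace one give the trace norm, and the diagonal ones among them give the $(2,1)$-norm. For $n\in\N$ we put
\[
\varepsilon_n=n\,e^{-\pi\sqrt{n/2}} .
\]

\begin{theorem}\label{thm:rank}
Let the norm be variational and let $A_\bz$ be any solution of \eqref{eq:stage1}. For every $n\in\N$ there is $\tilde A\in\Sym^d$ of rank at most $2n+2$ such that
\[
\sup_{x,x'\in\X}|K_{A_\bz}(x,x')-K_{\tilde A}(x,x')|\le100\,\varepsilon_nX_*\|A_\bz\| .
\]
\end{theorem}

Theorem \ref{thm:rank} is proved in Section \ref{sec:rank}. Its consequences for classification, proved in Section \ref{sec:sparse}, are as follows.

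\begin{theorem}\label{thm:sparse}
Let the norm be variational and let $n\in\N$.
\begin{enumerate}[(a)]
\item For every $f\in\F_{\bz,r}$ there is $\tilde f\in\F^{2n+2}_{\bz,r}$ with $\sup_\X|f-\tilde f|\le200\,\varepsilon_nB$.
\item Let $\bz$ be drawn i.i.d., and let $\tilde f_\bz$ be obtained from $f_\bz$ by (a). For $0<\delta<1$, with probability at least $1-\delta$,
\[
\sE(\tilde f_\bz)\le\E_\bz(A_\bz)+200\,\varepsilon_nB+\frac{2B}{\sqrt m}+B\sqrt{\frac{2\ln(1/\delta)}m}.
\]
\end{enumerate}
\end{theorem}

Taking the least $n$ with $200\,\varepsilon_n\le m^{-1/2}$ gives the following example.

\begin{example}\label{ex:21}
For the $(2,1)$-norm there is a classifier $\tilde f_\bz\in\F_{\bz,r}$ with at most $(\pi^{-2}+o(1))\ln^2m$ landmarks such that, with probability at least $1-\delta$,
\[
\sE(\tilde f_\bz)\le\E_\bz(A_\bz)+\frac{\sup_\X|x|\,\sup_\X\|x\|_\infty}{\lambda r}\cdot\frac{3+\sqrt{2\ln(1/\delta)}}{\sqrt m}.
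\]
The bound on the number of landmarks depends on $m$ alone.
\end{example}

The corresponding bound in \cite[Example 3]{GY} allows all $m$ landmarks, and its complexity term has an extra factor of order $\sqrt{\ln(d+1)}$.

Our lower bounds are stronger than Theorem \ref{thm:main} requires. They concern the number of mistakes, and they place no restriction on the size of the coefficients.

\begin{theorem}\label{thm:lower}
For every $0<\eta<1/4$ there is a constant $C_\eta$ with the following property. Let $n\in\N$, and put
\[
B=C_\eta n^{7/2}e^{\pi\sqrt{n/2}}\ \text{ for the $(2,1)$-norm},\qquad B=C_\eta n\ \text{ for the $L^1$-norm}.
\]
In each case there are $d,\X,\bz,\lambda,r$ satisfying \eqref{eq:B} such that:
\begin{enumerate}[(a)]
\item the solution $A_\bz$ of \eqref{eq:stage1} is unique, and $\E_\bz(A_\bz)=\sE_\bz(f_\bz)=0$;
\item every linear combination $f$ of at most $2(1-\eta)n$ of the functions $K_{A_\bz}(x_j,\cdot)$ has $y_if(x_i)\le0$ for at least $(1/2-\eta)m$ indices $i$.
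\end{enumerate}
\end{theorem}

Theorems \ref{thm:lower} and \ref{thm:main} are proved in Section \ref{sec:lower}. Two comments are in order. First, the constant $\pi$ in the exponent of $\varepsilon_n$ cannot be increased in Theorem \ref{thm:rank}, since that would contradict Theorem \ref{thm:main}(b). Second, the proof of Theorem \ref{thm:rank} does not use the form of the hinge loss. It applies to a minimizer of \eqref{eq:stage1} with any loss function, convex or not.

\section{Related Work}\label{sec:related}

The landmark bound of \cite{BBS} is proved by sampling, as are its extensions in \cite{KJ}. In our setting, drawing landmarks with probabilities proportional to $|\alpha_j|$ gives $\cN(B,\epsilon)\le\lceil B^2/\epsilon^2\rceil$ for every norm. We know of no better dimension-free bound stated for this method, and of no lower bound. The landmarks in \cite{BBS} are random and unlabelled, whereas ours are selected from the training set. Bellet et al.\ \cite{BHS}, whose matrices need not be symmetric, attribute the sparsity they observe to the fact that all constraints average over the same points. Equation \eqref{eq:mean} below expresses this observation and is our starting point. Liu and Bellet \cite{LB} control the number of nonzero entries of a learnt matrix, which is a different kind of sparsity.

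It is known that entropy or spectral information can improve on the sampling rate. See Makovoz \cite{Mak} for convex hulls, Bach \cite{Bach} for kernel quadrature, and van Rooyen, Menon and Williamson \cite{RMW} for sparse approximation of the mean classifier of a fixed kernel. Our upper bound for the $L^1$-norm is of this type, and we regard the matching lower bound as the new part of Theorem \ref{thm:main}(c). Arguments that use only the norm of the matrix cannot give Theorem \ref{thm:main}(b), as we show at the end of Section \ref{sec:lower}. Theorem \ref{thm:main}(a) is included for comparison. For the Frobenius norm it rests on the classical fact that the least-change symmetric secant update has rank at most two \cite{DM}.

Low-rank approximation of solutions of Lyapunov equations is well studied, and the approximant $A-R(T)AR(T)$ used below is the one from the alternating direction implicit method; see Penzl \cite{Penzl} and Beckermann and Townsend \cite{BT}. For a right-hand side of rank two and a positive definite coefficient with condition number $\kappa$, the results of \cite{BT} give relative accuracy $\epsilon$ at rank $2\lceil\pi^{-2}\ln(4\kappa)\ln(4/\epsilon)\rceil$. In our problem the coefficient is produced by the optimization, and $\kappa$ is not bounded. Grubi\v si\'c and Kressner \cite{GK} prove root-exponential decay for certain unbounded coefficients that generate exponentially stable semigroups. We need to handle both ends of the spectrum, to measure the error by $X_*\|A_\bz\|$, and to keep the exact exponent.

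Root-exponential rates in rational approximation go back to Newman \cite{Newman}. Part (a) of Lemma \ref{lem:nodes} is, up to the factor $n$, a consequence of an inequality of Ganelius; see \cite{TOS} for its statement and history. We include a proof because the same argument gives the reverse inequality needed for the lower bound. What we add to these tools is the Lyapunov structure of the learnt similarity, the weighted estimate that removes the condition number, and the construction of samples for which the extremal matrices are actually learnt.

\section{Low-Rank Approximation of the Learnt Similarity}\label{sec:rank}

Let $\mu_\bz=\frac1m\sum_jy_jx_j$. By bilinearity,
\begin{equation}\label{eq:mean}
\E_\bz(A)=\frac1m\sum_{i\in\N_m}\Big(1-\frac1r\,y_ix_i^TA\mu_\bz\Big)_+ .
\end{equation}
Hence $A_\bz$ has the least norm among all $A\in\Sym^d$ with $A\mu_\bz=A_\bz\mu_\bz$.

In this section the norm is variational and $A=A_\bz$. Fix $T\in\cT$ and $M$ with $A=T^{1/2}M$ and $\|M\|_F=\|A\|$. Every matrix $T^{1/2}M'$ with $\|M'\|_F\le1$ has norm at most one. Maximizing $x^TT^{1/2}M'x'$ over such $M'$ shows that
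\begin{equation}\label{eq:ab}
ab\le X_*,\qquad\text{where } a=\sup_{x\in\X}|T^{1/2}x|,\quad b=\sup_{x\in\X}|x| .
\end{equation}
Let $V$ be the range of $T$. Since $A$ is symmetric with range in $V$, it vanishes on $V^\perp$. We regard $A$ and $T$ as operators on $V$, where $T$ is invertible.

\begin{lemma}\label{lem:lyap}
We have $\tr(AT^{-1}A)\le\|A\|^2$, and $G=T^{-1}A+AT^{-1}$ has rank at most two.
\end{lemma}

\begin{proof}
The columns of $T^{-1/2}A$ are the projections onto $V$ of the columns of $M$, which gives the first claim. Let $v\in V$ be orthogonal to $\mu_\bz$, and put $A_s=A+svv^T$ for $s\in\R$. Then $A_s\mu_\bz=A\mu_\bz$ and $A_s=T^{1/2}(T^{-1/2}A_s)$. Therefore
\[
\tr(A_sT^{-1}A_s)\ge\|A_s\|^2\ge\|A\|^2\ge\tr(AT^{-1}A).
\]
Differentiating at $s=0$ gives $v^TGv=0$. Thus $\Pi G\Pi=0$, where $\Pi$ is the orthogonal projection of $V$ onto $V\cap\mu_\bz^\perp$. It follows that $G=(I-\Pi)G+\Pi G(I-\Pi)$, and $I-\Pi$ has rank at most one.
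\end{proof}

The next lemma provides one set of nodes for both the upper and the lower bound.

\begin{lemma}\label{lem:nodes}
Let $n\in\N$ and $L=\pi\sqrt{n/2}$. There are nodes $-2L=s_0<s_1<\dots<s_n=2L$ such that
\begin{enumerate}[(a)]
\item $\displaystyle\prod_{j=0}^n\tanh^2\frac{s-s_j}2\le50\,\varepsilon_ne^{|s|/2}$ for every $s\in\R$;
\item $\displaystyle\prod_{j\ne i}\coth^2\frac{s_i-s_j}2\le2e^{L-|s_i|/2}$ for every $0\le i\le n$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $\omega(s)=\pi^{-2}(L-|s|/2)_+$ has integral $2L^2/\pi^2=n$. Choose the nodes so that it has integral one over each cell $[s_{j-1},s_j]$. Put
\[
g(s)=\ln\coth\frac{|s|}2=2\sum_{k\ge1\ \mathrm{odd}}\frac{e^{-k|s|}}k,\qquad U(s)=\int_\R g(\sigma-s)\,\omega(\sigma)\,d\sigma .
\]
Then $g$ is positive and decreasing in $|s|$. Termwise integration gives $\int g=\pi^2/2$ and $\int|s|g(s)\,ds\le\pi^2/2$. Since $\omega$ has Lipschitz constant $1/(2\pi^2)$, we obtain
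\begin{equation}\label{eq:U}
\big|2U(s)-(L-|s|/2)\big|\le1/2\qquad(|s|\le2L).
\end{equation}

On each cell, $g(\cdot-s_i)$ is at least its value at the endpoint farther from $s_i$. These endpoints are exactly the $s_j$ with $j\ne i$. Hence $\sum_{j\ne i}g(s_j-s_i)\le U(s_i)$, and (b) follows from \eqref{eq:U}.

Part (a) is trivial if $|s|\ge2L$ or if $s$ is a node, so let $s$ lie in the interior of a cell $I$. On every other cell, $g(\cdot-s)$ is at most its value at the endpoint nearer to $s$, and these endpoints are distinct. Therefore
\[
U(s)\le\sum_{j=0}^ng(s_j-s)+\int_Ig(\sigma-s)\,\omega(\sigma)\,d\sigma .
\]
With $h=\pi^2/(2L)$ we have $\omega\le1/(2h)$ and
\[
g(\sigma)\le\ln(1+2/|\sigma|)\le\ln(1+2/h)+\big(\ln(h/|\sigma|)\big)_+ .
\]
The last term has integral $2h$ over $\R$. So the integral over $I$ is at most $\ln(1+2/h)+1\le\ln(2\sqrt n)+1$. By \eqref{eq:U}, the product in (a) is at most $4e^{5/2}n\,e^{-L+|s|/2}$, and $4e^{5/2}<50$.
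\end{proof}

\textbf{Proof of Theorem \ref{thm:rank}:} If $a=0$, then $K_A$ vanishes on $\X\times\X$ and we take $\tilde A=0$. So assume $a>0$.

\textbf{Step 1: the approximant.} Let $\tau_j=(a/b)^2e^{s_j}$ and define
\[
R_j(t)=\prod_{0\le i<j}\frac{t-\tau_i}{t+\tau_i},\qquad R=R_{n+1},\qquad \tilde A=A-R(T)AR(T),
\]
with $\tilde A$ extended by zero on $V^\perp$. Put $\psi_j(t)=\sqrt{2\tau_j}\,tR_j(t)/(t+\tau_j)$. From the identity
\[
1-\frac{(t-\tau)(t'-\tau)}{(t+\tau)(t'+\tau)}=\frac{2\tau(t+t')}{(t+\tau)(t'+\tau)}
\]
we get, by telescoping,
\[
\frac{tt'}{t+t'}\big(1-R(t)R(t')\big)=\sum_{j=0}^n\psi_j(t)\psi_j(t').
\]
Work in an orthonormal eigenbasis of $T$ on $V$, with eigenvalues $t_k>0$. The definition of $G$ reads $A_{k\ell}=\frac{t_kt_\ell}{t_k+t_\ell}G_{k\ell}$. Hence $\tilde A=\sum_{j=0}^n\psi_j(T)G\psi_j(T)$, which has rank at most $2n+2$ by Lemma \ref{lem:lyap}.

\textbf{Step 2: the error.} By the symmetry of $A$ and Lemma \ref{lem:lyap},
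\begin{equation}\label{eq:balanced}
\|T^{-1/4}AT^{-1/4}\|_F^2=\sum_{k,\ell}\frac{A_{k\ell}^2}{\sqrt{t_kt_\ell}}\le\sum_{k,\ell}\frac{A_{k\ell}^2}2\Big(\frac1{t_k}+\frac1{t_\ell}\Big)=\tr(AT^{-1}A)\le\|A\|^2 .
\end{equation}
Apply Lemma \ref{lem:nodes}(a) with $t=(a/b)^2e^s$, and use $e^{|s|/2}\le e^{s/2}+e^{-s/2}$. This gives
\[
\sqrt t\,R(t)^2\le50\,\varepsilon_n\Big(\frac ba\,t+\frac ab\Big)\qquad(t>0).
\]
For $x\in\X$, with projection $x_V$ onto $V$, it follows from \eqref{eq:ab} that
\begin{equation}\label{eq:weighted}
|T^{1/4}R(T)x_V|^2\le50\,\varepsilon_n\Big(\frac ba|T^{1/2}x|^2+\frac ab|x|^2\Big)\le100\,\varepsilon_nX_* .
\end{equation}
Finally,
\[
x^T(A-\tilde A)x'=\big(T^{1/4}R(T)x_V\big)^T\big(T^{-1/4}AT^{-1/4}\big)\big(T^{1/4}R(T)x'_V\big),
\]
and the theorem follows from \eqref{eq:balanced} and \eqref{eq:weighted}. \hfill$\Box$

\section{Guaranteed Classification with Few Landmarks}\label{sec:sparse}

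We now pass from low rank to few landmarks, without increasing the sum of the absolute values of the coefficients.

\textbf{Proof of Theorem \ref{thm:sparse}:} (a) Let $f\in\F_{\bz,r}$ have coefficients $\alpha$, and take $\tilde A$ from Theorem \ref{thm:rank}. Apply Lemma \ref{lem:cara} of the Appendix to the vectors $\tilde Ax_j$. It gives $\tilde\alpha$ with at most $2n+2$ nonzero entries such that $\sum_j|\tilde\alpha_j|\le1/r$ and $\sum_j(\alpha_j-\tilde\alpha_j)\tilde Ax_j=0$. For $\tilde f=\sum_j\tilde\alpha_jK_{A_\bz}(x_j,\cdot)$ and $x\in\X$,
\[
|f(x)-\tilde f(x)|=\Big|\sum_{j\in\N_m}(\alpha_j-\tilde\alpha_j)\,x_j^T(A_\bz-\tilde A)x\Big|\le\frac2r\cdot\frac{100\,\varepsilon_nX_*}\lambda\le200\,\varepsilon_nB .
\]

(b) In the notation of Section \ref{sec:rank}, symmetry gives $A_\bz=M^TT^{1/2}$. Hence $|A_\bz x|\le a/\lambda$ for $x\in\X$. By \eqref{eq:ab}, every member of $\F_{\bz,r}$ has the form $\langle w,\cdot\rangle$ with $|w|b\le B$. This condition on $w$ does not involve the sample, so Lemma \ref{lem:linear} applies to $\tilde f_\bz$. It remains to note that $\sE_\bz(\tilde f_\bz)\le\E_\bz(A_\bz)+200\,\varepsilon_nB$, by (a) and \eqref{eq:basic}. \hfill$\Box$

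For the $L^1$-norm we use a different argument, which needs only the bound $\|A_\bz\|\le1/\lambda$.

\begin{proposition}\label{prop:L1}
For the $L^1$-norm, every $f\in\F_{\bz,r}$ and every $n\in\N$, there is $\tilde f\in\F_{\bz,r}^{2n}$ with
\[
\Big(\frac1m\sum_{i\in\N_m}|f(x_i)-\tilde f(x_i)|^2\Big)^{1/2}\le\frac{2B}n .
\]
\end{proposition}

\begin{proof}
By adding a cancelling pair and splitting large coefficients, we can write $f$ as a finite sum $\sum_j\theta_jh_j$. Here each $h_j$ is one of the functions $\pm K_{A_\bz}(x_i,\cdot)/r$, repetitions are allowed, and $\theta$ lies in
\[
\Theta=\Big\{\beta:\ 0\le\beta_j\le1/n,\ \sum_j\beta_j=1\Big\}.
\]
Let $H$ be the matrix with entries $H_{ij}=h_j(x_i)/\sqrt m$. Any $n+1$ columns of $H$ form a matrix $r^{-1}\sum_{k,\ell}(A_\bz)_{k\ell}\,a_kb_\ell^T$, where $a_k$ lists the $k$-th coordinates of the $x_i/\sqrt m$ and $b_\ell$ lists the signed $\ell$-th coordinates of the $n+1$ landmarks. As $|a_k||b_\ell|\le X_*\sqrt{n+1}$, this matrix has trace norm at most $B\sqrt{n+1}$. Its $n$-th singular value is therefore at most $B\sqrt{n+1}/n<2B/\sqrt n$. So there is a two-dimensional space of vectors $v$, supported on these columns, on which
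\begin{equation}\label{eq:dir}
|Hv|^2<\frac{4B^2}n|v|^2\qquad(v\ne0).
\end{equation}
This space contains a nonzero $v$ with $\sum_jv_j=0$.

Let $\beta$ maximize $\Phi(\beta)=\frac{4B^2}n|\beta|^2-|H(\beta-\theta)|^2$ over $\Theta$. If $n+1$ coordinates of $\beta$ lay in $(0,1/n)$, then by \eqref{eq:dir} $\Phi$ would be strictly convex on a segment of $\Theta$ centred at $\beta$, which is impossible. At most $n$ coordinates equal $1/n$, so $\beta$ has at most $2n$ nonzero coordinates. Since $\Phi(\beta)\ge\Phi(\theta)\ge0$ and $|\beta|^2\le1/n$, we have $|H(\beta-\theta)|\le2B/n$. Take $\tilde f=\sum_j\beta_jh_j$.
\end{proof}

\section{Estimating Landmark Numbers}\label{sec:lower}

For a lower bound we cannot choose the similarity and the sample separately, because the similarity has to be learnt from the sample. We first build a configuration of points that defeats sparse combinations. We then show how to place it so that \eqref{eq:stage1} returns a prescribed matrix.

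\begin{lemma}\label{lem:design}
For every $0<\eta<1/4$ there is $c=c(\eta)>0$ such that, for every $D\in\N$, there are $m\in\N$ and $\xi_1,\dots,\xi_m\in[-2,2]^D$ with $\sum_i\xi_i=0$ and the following properties.
\begin{enumerate}[(a)]
\item For every $h\in\R^D$, at least $(1/2-\eta)m$ indices $i$ satisfy $\langle h,\xi_i\rangle\le-c|h|$.
\item If $\alpha\in\R^m$ has at most $(1-\eta)D$ nonzero entries, then $|\sum_j\alpha_j\xi_j|\ge c\,|\sum_j\alpha_j|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $m=MD$, where the integer $M\ge2$ will depend only on $\eta$. Let $g_1,\dots,g_m$ be independent and uniform on $[-1,1]^D$. Let $\bar g$ be their mean, and put $\xi_i=g_i-\bar g$.

For a unit vector $h$, symmetry and Lemma \ref{lem:ball} give $\Pr(\langle h,g_1\rangle\le-\eta/2)\ge1/2-\eta/2$. Also $\mathbb E|\bar g|^2=1/(3M)$. By Lemma \ref{lem:vc} and Markov's inequality, we can fix $M$ so that the following holds with probability at least $3/4$: we have $|\bar g|\le\eta/4$, and the empirical frequency of every halfspace is within $\eta/2$ of its probability. On this event (a) holds for any $c\le\eta/4$.

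For (b), fix $S\subset\N_m$ of size $k=\lfloor(1-\eta)D\rfloor$, and put $q=D-k\ge\eta D$. Condition on the $g_j$ with $j\in S$. Choose a $q\times D$ matrix $U$ with orthonormal rows that annihilates them, and let $g'=\frac1m\sum_{j\notin S}g_j$. For $\alpha$ supported on $S$,
\[
\Big|\sum_j\alpha_j\xi_j\Big|\ge\Big|U\sum_j\alpha_j\xi_j\Big|=\Big|\sum_j\alpha_j\Big|\,|Ug'| .
\]
The coordinates of $g'$ are independent, with densities at most $m/\sqrt{2(m-k)}\le\sqrt m$ by Lemma \ref{lem:ball}. By the Cauchy--Binet formula, some $q\times q$ minor of $U$ has absolute value at least $2^{-D/2}$. Conditioning on the coordinates of $g'$ outside this minor shows that $Ug'$ has density at most $2^{D/2}m^{q/2}$. A ball of radius $c$ in $\R^q$ has volume at most $(2\pi ec^2/q)^{q/2}$. Hence
\[
\Pr(|Ug'|<c)\le2^{D/2}(2\pi ec^2M/\eta)^{q/2}.
\]
There are at most $2^{MD}$ sets $S$, and $q\ge\eta D$. So if $c$ is small enough in terms of $\eta$, then (b) fails with probability at most $2^{-D}\le1/2$. Both properties therefore hold with positive probability.
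\end{proof}

In the next lemma, $\mu$ will be the signed mean of the sample, $u$ is a dual certificate, and $J$ places the configuration in the hyperplane of points with margin one.

\begin{lemma}\label{lem:realize}
Let $\|\cdot\|$ be any matrix norm. Suppose that $A\in\Sym^d$, $\mu,u\in\R^d$ and $J\in\R^{d\times D}$ satisfy the following conditions.
\begin{itemize}
\item[(C1)] $\mu^TA\mu=1$, $J^TA\mu=0$, and $|J^TAJh|\ge|h|$ for all $h\in\R^D$.
\item[(C2)] $u=\mu+J\zeta$ with $|\zeta|\le1$, and $u^TA'\mu\le\|A'\|/\|A\|$ for all $A'\in\Sym^d$.
\item[(C3)] The only $A'\in\Sym^d$ with $\|A'\|=\|A\|$, $\mu^TA'\mu=1$ and $J^TA'\mu=0$ is $A$.
\end{itemize}
Take $c$ and $\xi_i$ from Lemma \ref{lem:design}, choose the labels $y_i$ arbitrarily, and set
\[
\kappa=8/c,\qquad v_i=\mu+\kappa J\xi_i,\qquad x_i=y_iv_i,\qquad r=1,\qquad\lambda=1/(2\|A\|).
\]
Then $A$ is the unique solution of \eqref{eq:stage1}, and $\E_\bz(A)=0$. Moreover, if $v\ne0$ is a linear combination of at most $(1-\eta)D$ of the $x_j$, then $y_ix_i^TAv<0$ for at least $(1/2-\eta)m$ indices $i$.
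\end{lemma}

\begin{proof}
We have $\mu_\bz=\mu$ and $v_i^TA\mu=1$ for all $i$. So $\E_\bz(A)=0$, and the objective in \eqref{eq:stage1} equals $1/2$ at $A$.

Consider the compact convex set $\{\frac1m\sum_ib_i\xi_i:0\le b_i\le1/2\}$. Its support function at a unit vector $h$ is $\frac1{2m}\sum_i\langle h,\xi_i\rangle_+$, which is at least $c/8$ by Lemma \ref{lem:design}(a) applied to $-h$. Hence $\zeta/\kappa=\frac1m\sum_ib_i\xi_i$ for some $b_i\in[0,1/2]$. Let $\bar b$ be their mean, and put $\beta_i=(1+b_i-\bar b)/2\in(0,1)$. Then $\frac1m\sum_i\beta_i=1/2$ and $\frac1m\sum_i\beta_iv_i=u/2$. For every $A'\in\Sym^d$, \eqref{eq:mean} and (C2) give
\[
\E_\bz(A')\ge\frac1m\sum_{i\in\N_m}\beta_i(1-v_i^TA'\mu)=\frac12-\frac12u^TA'\mu\ge\frac12-\lambda\|A'\| .
\]
Thus $A$ is a minimizer. Since $0<\beta_i<1$, any minimizer $A'$ has $v_i^TA'\mu=1$ for all $i$, and consequently $\|A'\|=\|A\|$. The $\xi_i$ sum to zero and span $\R^D$, so $\mu^TA'\mu=1$ and $J^TA'\mu=0$. By (C3), $A'=A$.

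Finally, write $v=\sum_j\alpha_jv_j=s\mu+\kappa Jh$, where $\alpha$ has at most $(1-\eta)D$ nonzero entries, $s=\sum_j\alpha_j$ and $h=\sum_j\alpha_j\xi_j$. Lemma \ref{lem:design}(b) gives $|s|\le|h|/c$, so $h\ne0$. By (C1) and Lemma \ref{lem:design}(a), at least $(1/2-\eta)m$ indices satisfy
\[
v_i^TAv=s+\kappa^2\langle\xi_i,J^TAJh\rangle\le|h|/c-\kappa^2c|h|<0 .\qedhere
\]
\end{proof}

We apply the lemma with $\X=\{\pm v_i:i\in\N_m\}$, so that $X_*/(\lambda r)=2\|A\|X_*$. In view of \eqref{eq:basic}, Theorem \ref{thm:lower} follows once we verify (C1)--(C3) with $D\ge2n$ and bound $\|A\|X_*$. When checking (C3) we use the following observation: a matrix $A'$ with the three properties listed there has $u^TA'\mu=1$, so it gives equality in (C2).

\textbf{Proof of Theorem \ref{thm:lower} for the $(2,1)$-norm:} Take $L$ and the nodes $s_i$ from Lemma \ref{lem:nodes}. For $0\le i\le n$ put $t_i=e^{s_i-2L}\le1$ and $d_i=\lceil1/t_i\rceil$, so that $1\le d_it_i\le2$.

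\textbf{Step 1: a Cauchy matrix with prescribed row norms.} Let $H_{ij}=(2t_j/(t_i+t_j))^2$. We claim that there are $q_0,\dots,q_n>0$ with
\begin{equation}\label{eq:q}
q_i(Hq)_i=d_i\qquad(0\le i\le n).
\end{equation}
Indeed, normalizing the vector $(d_i/(Hq)_i)_i$ to have sum one defines a continuous map of the probability simplex into itself. By Brouwer's theorem it has a fixed point, and a multiple of that point solves \eqref{eq:q}.

Since $H_{ii}=1$, we have $q_i\le\sqrt{d_i}\le\sqrt{2/t_i}$. Moreover
\[
\sqrt{t_i/t_j}\,H_{ij}=\frac{2\sqrt{t_it_j}}{t_i+t_j}\cdot\frac{2t_j}{t_i+t_j}\le2 .
\]
Hence $(Hq)_i\le2\sqrt2(n+1)/\sqrt{t_i}\le6n/\sqrt{t_i}$, and \eqref{eq:q} gives
\begin{equation}\label{eq:tq}
t_iq_i\ge\sqrt{t_i}/(6n).
\end{equation}

Divide $d'=\sum_id_i$ coordinates into groups of sizes $d_0,\dots,d_n$. For $k$ in group $i$ and $\ell$ in group $j$, define
\[
p_k=\sqrt{q_i/d_i},\qquad Y_{k\ell}=\frac{2t_j}{t_i+t_j}\,p_kp_\ell,\qquad C_{k\ell}=t_iY_{k\ell}.
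\]
The matrix $C$ is symmetric with positive entries, and $Y+Y^T=2pp^T$. By \eqref{eq:q}, every row of $Y$ is a unit vector. Writing $\langle\cdot,\cdot\rangle$ for the trace inner product, we get
\[
\gamma:=p^TCp=\langle Y,C\rangle=\|C\|=\sum_id_it_i\le2(n+1).
\]

\textbf{Step 2: inverting $C$ on its range.} Let $Q$ be the $d'\times(n+1)$ matrix whose columns are the indicator vectors of the groups, normalized to length one. Then $C=Q\hat CQ^T$, where
\[
\hat C_{ij}=\sqrt{t_iq_i}\;\Gamma_{ij}\sqrt{t_jq_j},\qquad\Gamma_{ij}=\frac{2\sqrt{t_it_j}}{t_i+t_j}.
\]
By Cauchy's determinant formula, the principal minor of $\Gamma$ on an index set $S$ equals $\prod_{i<j,\ i,j\in S}\tanh^2\frac{s_i-s_j}2$. So $\Gamma$ is positive definite, and $(\Gamma^{-1})_{ii}$ is the product in Lemma \ref{lem:nodes}(b). With \eqref{eq:tq} we obtain
\[
(\hat C^{-1})_{ii}\le12n\,t_i^{-1/2}e^{L-|s_i|/2}.
\]
As $t_i=e^{s_i-2L}$ and $1/d_i\le t_i$, this implies both $(\hat C^{-1})_{ii}\le12ne^{2L}$ and $(\hat C^{-1})_{ii}/d_i\le12n$.

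Put $W=Q\hat C^{-1/2}$. The Cauchy--Schwarz inequality gives $(\hat C^{-1/2}h)_i^2\le(\hat C^{-1})_{ii}|h|^2$. Therefore, for all $h\in\R^{n+1}$,
\begin{equation}\label{eq:W}
W^TCW=I,\qquad|Wh|\le5ne^L|h|,\qquad\|Wh\|_\infty\le4\sqrt n\,|h| .
\end{equation}
The vector $p$ is constant on groups. So $p/\sqrt\gamma=Wb$ for some $b\in\R^{n+1}$, and $|b|^2=p^TCp/\gamma=1$.

\textbf{Step 3: two copies with opposite signs.} Let $d=2d'$ and $D=2n+1$, and identify $\R^D$ isometrically with $b^\perp\oplus b^\perp\oplus\R$. Define
\[
A=\begin{pmatrix}2C&0\\0&-C\end{pmatrix},\qquad
\mu=\begin{pmatrix}Wb\\Wb\end{pmatrix},\qquad
u=\frac13\begin{pmatrix}Wb\\-Wb\end{pmatrix},
\]
\[
J(h,h',\sigma)=\begin{pmatrix}W(h+\sigma b)\\W(h'+2\sigma b)\end{pmatrix}.
\]
By \eqref{eq:W}, we have $\mu^TA\mu=1$ and $J^TA\mu=0$, and the quadratic form of $J^TAJ$ is $2|h|^2-|h'|^2-2\sigma^2$. This proves (C1).

Next, $u=\mu+J(0,0,-2/3)$ and $\|A\|=3\gamma$. For symmetric $A'$ with diagonal blocks $A'_{11}$ and $A'_{22}$,
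\[
u^TA'\mu=\frac{p^TA'_{11}p-p^TA'_{22}p}{3\gamma}=\frac{\langle Y\oplus(-Y),A'\rangle}{3\gamma}\le\frac{\|A'\|}{\|A\|},
\]
by the Cauchy--Schwarz inequality in each row. This proves (C2).

If equality holds, each row of $A'$ is a nonnegative multiple of the same row of $A$. Since $A'$ is symmetric and $C$ has no zero entry, the multiplier is constant on each block. Thus $A'=c_1C\oplus(-c_2C)$ with $c_1,c_2\ge0$. The conditions $\|A'\|=\|A\|$ and $\mu^TA'\mu=1$ read $c_1+c_2=3$ and $c_1-c_2=1$. This proves (C3).

Finally, $|\xi_i|\le2\sqrt D$, so each of the two blocks of $v_i$ has the form $Wh$ with $|h|\le1+4\kappa\sqrt D$. By \eqref{eq:W},
\[
2\|A\|X_*\le12(n+1)\cdot5\sqrt2\,ne^L\cdot4\sqrt n\,(1+4\kappa\sqrt D)^2\le C_\eta n^{7/2}e^L ,
\]
as required. \hfill$\Box$

\textbf{Proof of Theorem \ref{thm:lower} for the $L^1$-norm:} Let $D=2n$ and $d=D+1$, and index the coordinates by $k=-n,\dots,n$. Put $\phi_k=k/(4n)$ and $p_k=\cos\phi_k-\sin\phi_k\in(0,\sqrt2\,]$. Then
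\[
\sum_{k\ne0}p_k^2=D,\qquad\tfrac12(p_{-k}p_\ell+p_kp_{-\ell})=\cos(\phi_k+\phi_\ell).
\]
Let $A_{00}=D$, let $A_{k,-k}=1$ for $k\ne0$, and let all other entries vanish. Then $\|A\|=2D$ and $\gamma:=p^TAp\in[D,2D]$. Define
\[
\mu=p/\sqrt\gamma,\qquad u_k=\sqrt\gamma\,p_{-k}/(2D),\qquad\nu=(p_{-k})_{k\ne0}\in\R^D .
\]
For $h\in\R^D$ put $(Jh)_k=2h_k$ if $k\ne0$, and $(Jh)_0=-2\langle\nu,h\rangle/D$.

We have $\mu^TA\mu=1$, and the range of $J$ is exactly $(A\mu)^\perp$. Moreover $J^TAJ=4(P+\nu\nu^T/D)$, where $P$ is the permutation matrix of $k\mapsto-k$. Since $|\nu|^2=D$ and $\nu^TP\nu>0$, the matrix
\[
(P+\nu\nu^T/D)^{-1}=P-\frac{P\nu\nu^TP}{D+\nu^TP\nu}
\]
has operator norm at most $2$. This proves (C1).

For symmetric $A'$,
\[
u^TA'\mu=\frac1{2D}\sum_{k,\ell}\cos(\phi_k+\phi_\ell)A'_{k\ell}\le\frac{\|A'\|}{\|A\|},
\]
with equality at $A$. In particular $u-\mu$ is orthogonal to $A\mu$, so $u-\mu=J\zeta$ for some $\zeta$. The vectors $u$ and $\mu$ have positive entries, with $|u|^2\le3/4$ and $|\mu|^2\le3/2$. Hence $|\zeta|\le|u-\mu|/2\le3/4$, which proves (C2).

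Let $A'$ be as in (C3). Equality in the last display forces $A'_{k\ell}=0$ unless $\ell=-k$. The vector $(A'-A)\mu$ is orthogonal to $\mu$ and to the range of $J$, and these span $\R^d$. So $(A'-A)_{k,-k}\,\mu_{-k}=0$ for every $k$, and $A'=A$.

Finally, $\|\mu\|_\infty\le1$ and $\|J\xi_i\|_\infty\le4$. Thus $2\|A\|X_*\le4D(1+4\kappa)^2\le C_\eta n$. \hfill$\Box$

\textbf{Proof of Theorem \ref{thm:main}:} For (a), let $\Pi$ be the orthogonal projection onto the span of $\mu_\bz$ and $A_\bz\mu_\bz$. Then $\Pi A_\bz\Pi\mu_\bz=A_\bz\mu_\bz$. The matrix $\Pi A_\bz\Pi$ has at most two nonzero singular values, and they are bounded by the two largest singular values of $A_\bz$. If $A_\bz$ had rank three or more, $\Pi A_\bz\Pi$ would have strictly smaller Frobenius norm and trace norm, contradicting minimality. So $A_\bz$ has rank at most two, and Lemma \ref{lem:cara} gives $\F_{\bz,r}=\F^2_{\bz,r}$.

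The hinge loss is $1$-Lipschitz. For the $(2,1)$-norm, Theorem \ref{thm:sparse}(a) therefore gives $\cN(B,\epsilon)\le2n+2$ whenever $200\,\varepsilon_nB\le\epsilon$. The least such $n$ satisfies $\pi\sqrt{n/2}=(1+o(1))\ln B$, which is the upper bound in (b). For the $L^1$-norm, Proposition \ref{prop:L1} gives $\cN(B,\epsilon)\le2\lceil2B/\epsilon\rceil$.

For the lower bounds, fix $0<\eta<\min\{1/4,\,1/2-\epsilon\}$. The classifiers in Theorem \ref{thm:lower}(b) have $\sE_\bz(f)\ge1/2-\eta>\epsilon$, whereas $\sE_\bz(f_\bz)=0$. For the $(2,1)$-norm we thus have $\cN(B,\epsilon)>2(1-\eta)n$ whenever $C_\eta n^{7/2}e^{\pi\sqrt{n/2}}\le B$. The largest such $n$ satisfies $2n=(4/\pi^2+o(1))\ln^2B$. Since $\eta$ can be arbitrarily small, (b) follows. For the $L^1$-norm, take $n=\lfloor B/C_\eta\rfloor$. \hfill$\Box$

The constructions have two further consequences. The first is that optimality of $A_\bz$ is essential in Theorem \ref{thm:sparse}(a). Measure the matrix and sample of the $L^1$ construction in the $(2,1)$-norm. Then $\|A\|=4n$ and $X_*=O(\sqrt n)$, so $\|A\|X_*/r=O(n^{3/2})$. Hence a symmetric matrix with zero empirical error and $\|A\|X_*/r\le B$ can need $\Omega(B^{2/3})$ landmarks.

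The second is that the lower bounds persist for random samples and the true error. Let $\rho$ be uniform on the sample of Lemma \ref{lem:realize}, and draw i.i.d.\ samples of growing size from $\rho$. Almost surely the objective in \eqref{eq:stage1} converges, uniformly on $\{\|A'\|\le1/\lambda\}$, to the objective of the original sample. By uniqueness the learnt matrix converges to $A$, and \eqref{eq:basic} then gives $\sE(f_\bz)\to0$. On the other hand, the unit vectors $v$ allowed in Lemma \ref{lem:realize} form a compact set and the inequalities there are strict. So the last assertion of that lemma holds for all matrices near $A$. Almost surely, for all large samples, every classifier $f$ with at most $(1-\eta)D$ landmarks therefore has $\rho\{yf(x)\le0\}\ge1/2-\eta$.

\section{Conclusion}\label{sec:conclusion}

We determined how many landmarks are needed by the classifier obtained from regularized similarity learning. The general bound $O(B^2)$ is replaced by $2$, by $(4/\pi^2+o(1))\ln^2B$, or by $\Theta(B)$, according to the matrix norm. The logarithmic bound holds for every variational norm, and the $(2,1)$-norm is asymptotically the worst of them.

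Some questions remain. Our upper bounds are of order $\ln^2(B/\epsilon)$ and $B/\epsilon$, but we have matched them only for fixed $\epsilon$, and the regime of fixed $B$ and small $\epsilon$ may have a different constant. Also, our landmarks are selected after the similarity has been learnt. It would be interesting to know how much of the saving survives when they are drawn at random.

\section*{Appendix}

This appendix collects the standard facts used in Sections \ref{sec:sparse} and \ref{sec:lower}.

\begin{lemma}[Carath\'eodory reduction]\label{lem:cara}
Let $w_1,\dots,w_m$ span a space of dimension at most $N$, and let $\alpha\in\R^m$. There is $\tilde\alpha$ with at most $N$ nonzero entries such that $\sum_j\tilde\alpha_jw_j=\sum_j\alpha_jw_j$ and $\sum_j|\tilde\alpha_j|\le\sum_j|\alpha_j|$.
\end{lemma}

\begin{proof}
Among the representations of $\sum_j\alpha_jw_j$ with least $\ell^1$-norm, choose one with smallest support. Suppose the vectors in its support were linearly dependent. Along a dependence the $\ell^1$-norm is affine until a coefficient vanishes, and it is constant by minimality. Moving until a coefficient vanishes would reduce the support.
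\end{proof}

The next lemma is the Rademacher bound for linear predictors \cite{BM,MRT}.

\begin{lemma}\label{lem:linear}
Let $\bz$ be drawn i.i.d.\ and let $b=\sup_\X|x|$. With probability at least $1-\delta$, every $f=\langle w,\cdot\rangle$ with $|w|b\le B$ satisfies
\[
\sE(f)\le\sE_\bz(f)+\frac{2B}{\sqrt m}+B\sqrt{\frac{2\ln(1/\delta)}m}.
\]
\end{lemma}

\begin{lemma}[Ball's cube slicing theorem \cite{Ball}]\label{lem:ball}
If $g$ is uniform on $[-1,1]^D$ and $|h|=1$, then $\langle h,g\rangle$ has density at most $1/\sqrt2$.
\end{lemma}

\begin{lemma}[Uniform convergence for halfspaces {\cite[Section 8.3]{Ver}}]\label{lem:vc}
There is an absolute constant $C$ such that, for i.i.d.\ random vectors $g_1,\dots,g_m$ in $\R^D$,
\[
\mathbb E\sup_H\Big|\frac1m\#\{i:g_i\in H\}-\Pr(g_1\in H)\Big|\le C\sqrt{\frac{D+1}m},
\]
where $H$ ranges over the closed affine halfspaces.
\end{lemma}

\end{document}
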